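\documentclass[pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,dsfont,times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newenvironment{proof}{\noindent\textbf{Proof.}~}{\hfill$\blacksquare$}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\id}{\mathds{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\SSS}{\mathbb{S}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\STAB}{\operatorname{STAB}}

\begin{document}

\title{An elementary proof that the Strange and Norrell states are asymptotically inequivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

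\begin{abstract}
Non-stabilizer states supply the computational power in leading schemes for fault-tolerant quantum computation, and their resource theory asks at what rate one such state can be exchanged for another. Wang, Wilde, and Su proved that the qutrit Norrell state cannot be converted into the Strange state at unit rate, although both have maximal mana. In this paper, we give a short and self-contained proof of their theorem. We first bound the overlap of a stabilizer code with a tensor power of a pure qutrit state, by an induction that removes one qutrit at a time. We then show that the bound is tight up to a constant factor for the Norrell and Strange states, whose regularized relative entropies of magic are therefore $\log_2(3/2)$ and $\log_2\sqrt3$. Finally, we find that the Norrell-to-Strange rate under asymptotically non-generating operations is exactly the ratio of these numbers, about $0.738$, which sharpens the earlier upper bound of about $0.794$. The proof uses no Wigner function, no semidefinite program, and no form of the quantum Stein's lemma.
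\end{abstract}

\maketitle

\textbf{\textit{Introduction.}}---Stabilizer operations can be protected against noise, but they become universal only when they are supplied with non-stabilizer states \cite{BK05}. Such states are expensive to prepare, and so it matters how many copies of one can be obtained from many copies of another.

The resource theory of Veitch \textit{et al.}~\cite{VMGE14} addresses this question with two measures. The mana is easy to compute, while the regularized relative entropy of magic $R_\cM^\infty$ governs asymptotic conversion. Among qutrit states, the mana is maximized by both the Strange state and the Norrell state,
\begin{equation*}
\ket{\SSS}:=\frac{\ket1-\ket2}{\sqrt2},\qquad
\ket{\NN}:=\frac{-\ket0+2\ket1-\ket2}{\sqrt6},
\end{equation*}
and Ref.~\cite{VMGE14} asked whether the two are asymptotically equivalent. Wang, Wilde, and Su \cite{WWS20} showed that they are not. Their theorem states that the rate of conversion under asymptotically non-generating operations satisfies
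\begin{equation}\label{eq:wws}
R(\NN\to\SSS)=\frac{R_\cM^\infty(\NN)}{R_\cM^\infty(\SSS)}
\le\frac{\log_2(3/2)}{\log_2(5/3)}<1 .
\end{equation}

Their proof of the first inequality uses the discrete Wigner function and its non-negativity on stabilizer states \cite{Gross06}. They relax the stabilizer states to a larger set, prove that the resulting thauma measures are additive by semidefinite duality, and evaluate them with certificates that were first found numerically. Later work on conversion rates of qutrit states also relies on the Wigner function \cite{KJ21,RL22}. The equality in \eqref{eq:wws} is taken from the reversibility theorem of Brand\~ao and Gour \cite{BG15}. That theorem rests on the generalized quantum Stein's lemma, a deep result whose original proof had a gap \cite{Berta23} and which was established in \cite{HY24,Lami24}.

In this paper, we prove all of \eqref{eq:wws}, including the equality, from the definition of a stabilizer group. Our main tool is a bound on the overlap of a tensor power with a stabilizer code. Its proof is a short induction, and to apply it one needs only the twelve stabilizer states of a single qutrit. Since no relaxation is involved, the bound also gives the exact value $R_\cM^\infty(\SSS)=\log_2\sqrt3$, which to our knowledge has not been determined before. It is tight enough that each direction of the rate formula then follows from a single operator inequality.

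\textbf{\textit{Stabilizer groups.}}---We begin with the standard definitions \cite{Gottesman99}. All systems consist of qutrits, we write $\psi$ for $\proj\psi$, and $\omega:=e^{2\pi i/3}$. Let $X\ket j=\ket{j+1\bmod 3}$ and $Z\ket j=\omega^j\ket j$. A Pauli operator on $n$ qutrits has the form
\begin{equation}\label{eq:pauli}
g=\omega^t\,X^{a_1}Z^{b_1}\ox\cdots\ox X^{a_n}Z^{b_n},
\end{equation}
with all exponents in $\mathbb{Z}_3$. It satisfies $g^3=\id$, and it is traceless unless it is a scalar.

A stabilizer group is an abelian group $G$ of Pauli operators whose only scalar is $\id$. Its order is $3^k$ for some $k\le n$, and
\begin{equation*}
\Pi_G:=3^{-k}\sum_{g\in G}g
\end{equation*}
is the projector onto its code, the space of dimension $3^{n-k}$ fixed by $G$. The pure stabilizer states are the projectors with $k=n$. Their convex hull $\STAB$ is closed under tensor products.

On one qutrit, the pure stabilizer states are the twelve vectors
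\begin{equation}\label{eq:twelve}
\ket0,\ \ket1,\ \ket2,\quad
\frac{\ket0+a\ket1+b\ket2}{\sqrt3}\quad (a^3=b^3=1).
\end{equation}
Every non-scalar Pauli operator on one qutrit has an orthonormal eigenbasis made of three of them.

\textbf{\textit{Overlap with stabilizer codes.}}---The following proposition says that each independent generator of a code costs a tensor power a fixed factor in overlap.

\begin{proposition}\label{prop:code}
Let $\psi$ be a pure qutrit state, and let $c\ge1/\sqrt3$ be such that $|\braket{e}{\psi}|^2\le c$ for each of the twelve vectors $\ket e$ in \eqref{eq:twelve}. Then every stabilizer group $G$ of order $3^k$ on $n$ qutrits satisfies
\begin{equation*}
\tr[\psi^{\ox n}\Pi_G]\le c^k .
\end{equation*}
\end{proposition}

The proof considers the action of $G$ on the first qutrit, which involves zero, one, or two independent Pauli operators (see Appendix~\ref{app:code}). One operator amounts to a measurement in a stabilizer basis and costs a factor $c$. Two operators cost a factor $1/3\le c^2$, whatever the state.

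The idea of bounding overlaps with codes, and not only with states, is due to Bravyi \textit{et al.}~\cite{BBCCGH19}. They showed that the stabilizer fidelity of qubit states is multiplicative under an ``alignment'' condition on such overlaps, using the classification of tripartite stabilizer entanglement. Proposition~\ref{prop:code} is a qutrit counterpart for single-site factors that needs no classification. It also allows $c$ to exceed the stabilizer fidelity of $\psi$, which is what the Strange state requires. A related bound for product states appears in \cite{ZKBV26}.

\textbf{\textit{Bounds for the Strange and Norrell states.}}---Recall from \cite{VMGE14} that
\begin{equation*}
R_\cM(\rho):=\min_{\sigma\in\STAB}D(\rho\|\sigma),\quad
R_\cM^\infty(\rho):=\lim_{n\to\infty}\frac{R_\cM(\rho^{\ox n})}{n},
\end{equation*}
where $D(\rho\|\sigma)=\tr[\rho(\log_2\rho-\log_2\sigma)]$ if the support of $\rho$ lies in that of $\sigma$, and $D(\rho\|\sigma)=+\infty$ otherwise.

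\begin{proposition}\label{prop:states}
Let $c_\NN:=2/3$ and $c_\SSS:=1/\sqrt3$. For $\psi\in\{\NN,\SSS\}$ and every $n\ge1$, there is a state $\tau_{\psi,n}\in\STAB$ such that
\begin{align}
\tr[\psi^{\ox n}\sigma]&\le c_\psi^{\,n}\quad\text{for all }\sigma\in\STAB,\label{eq:overlap}\\
\psi^{\ox n}&\le\sqrt3\,c_\psi^{-n}\,\tau_{\psi,n}.\label{eq:dominate}
\end{align}
Consequently, $R_\cM^\infty(\NN)=\log_2(3/2)$ and $R_\cM^\infty(\SSS)=\log_2\sqrt3$.
\end{proposition}

Inequality \eqref{eq:overlap} is the case $k=n$ of Proposition~\ref{prop:code}. Inequality \eqref{eq:dominate} comes from writing $\ket\NN$ as a combination of three stabilizer states and $\ket\SSS^{\ox2}$ as a combination of two (see Appendix~\ref{app:states}).

Enclosing the relative entropy between bounds of these two kinds is the strategy of \cite{WWS20}, where the value for $\NN$ and the three stabilizer states can already be found. A two-term decomposition of $\ket\SSS^{\ox2}$ appears in \cite{LR26}, and the non-additivity that it reflects is known \cite{RTT23}. For even $n$ and pure stabilizer states with no vanishing amplitude, the case $\psi=\SSS$ of \eqref{eq:overlap} is Green's bound on the correlation between parity and quadratic polynomials modulo three \cite{Green04}. We use none of these results in the proof.

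\textbf{\textit{Inequivalence of the two states.}}---We now turn to conversion rates, with the definitions of \cite{BG15}. A quantum channel $\Lambda$ is $\ve$-non-generating if for every $\sigma\in\STAB$ there is $\sigma'\in\STAB$ with $\Lambda(\sigma)\le(1+\ve)\sigma'$. Equivalently, $\Lambda(\sigma)$ has global robustness at most $\ve$. The rate $R(\rho\to\xi)$ is the supremum of all $r$ for which there are $\ve_n$-non-generating channels $\Lambda_n$ with
\begin{equation*}
\ve_n\to0,\qquad
\big\|\Lambda_n(\rho^{\ox n})-\xi^{\ox\lfloor rn\rfloor}\big\|_1\to0 .
\end{equation*}

Let $\psi,\phi\in\{\NN,\SSS\}$. Fix $r>0$, and put $m:=\lfloor rn\rfloor$ and
\begin{equation*}
\delta_n:=c_\psi^{\,n}/c_\phi^{\,m},\qquad
r^*:=\frac{\log_2(1/c_\psi)}{\log_2(1/c_\phi)} .
\end{equation*}
Then $\delta_n\to\infty$ if $r>r^*$, and $\delta_n\to0$ if $r<r^*$.

Suppose first that $r>r^*$, and let $\Lambda_n$ be $\ve_n$-non-generating with $\ve_n\to0$. By \eqref{eq:dominate}, we have $\Lambda_n(\psi^{\ox n})\le\sqrt3\,c_\psi^{-n}(1+\ve_n)\sigma'$ for some $\sigma'\in\STAB$. Hence \eqref{eq:overlap} gives
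\begin{equation}\label{eq:converse}
\tr[\phi^{\ox m}\Lambda_n(\psi^{\ox n})]\le\sqrt3\,(1+\ve_n)/\delta_n\to0 .
\end{equation}
A successful conversion would make this overlap tend to one, so $r$ is not achievable.

Suppose next that $r<r^*$. We use a measure-and-prepare channel of the kind employed in \cite{BP10,BG15},
\begin{equation*}
\Lambda_n(Y):=\tr[\psi^{\ox n}Y]\,\phi^{\ox m}+\tr[(\id-\psi^{\ox n})Y]\,\tau_{\phi,m},
\end{equation*}
which maps $\psi^{\ox n}$ exactly to $\phi^{\ox m}$. For $\sigma\in\STAB$, inequalities \eqref{eq:overlap} and \eqref{eq:dominate} give
\begin{equation*}
\Lambda_n(\sigma)\le c_\psi^{\,n}\phi^{\ox m}+\tau_{\phi,m}\le(1+\sqrt3\,\delta_n)\,\tau_{\phi,m}.
\end{equation*}
Thus $\Lambda_n$ is $\sqrt3\,\delta_n$-non-generating, and $r$ is achievable.

We conclude that $R(\psi\to\phi)=r^*$. By Proposition~\ref{prop:states}, this number is $R_\cM^\infty(\psi)/R_\cM^\infty(\phi)$. Since $\sqrt3>5/3>3/2$, we have proved \eqref{eq:wws} in the following sharp form.

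\begin{theorem}\label{thm:main}
Under asymptotically non-generating operations, the rate of conversion from the Norrell state to the Strange state is
\begin{equation*}
R(\NN\to\SSS)=\frac{R_\cM^\infty(\NN)}{R_\cM^\infty(\SSS)}=\frac{\log_2(3/2)}{\log_2\sqrt3}.
\end{equation*}
In particular, $R(\NN\to\SSS)<\log_2(3/2)/\log_2(5/3)<1$.
\end{theorem}

Stabilizer operations map $\STAB$ into itself, so this value is also an upper bound on their rate. By \eqref{eq:converse}, the fidelity decays exponentially at any higher rate.

The same argument gives $R(\SSS\to\NN)=\log_2\sqrt3/\log_2(3/2)\approx1.355$. Reference~\cite{WWS20} asked whether the rate in this direction is below $\log_2(5/3)/\log_2(3/2)\approx1.260$. For asymptotically non-generating operations, the answer is therefore no. We do not determine either rate under stabilizer operations, for which the resource theory is known to be irreversible \cite{RL22}.

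\textbf{\textit{Conclusions.}}---We have derived the asymptotic inequivalence of the Strange and Norrell states from one induction on stabilizer groups and two explicit decompositions. These ingredients replace both the Wigner-function bounds and the general reversibility theorem in the original proof, and they yield the exact rate. Our argument is tailored to tensor powers of pure qutrit states, so it does not replace the thauma measures as efficiently computable bounds for general states. It would be interesting to know whether a similar induction determines $R_\cM^\infty$ for the depolarized Strange state.

\clearpage
\appendix
\onecolumngrid
\begin{center}
\textbf{\large Supplemental Material}
\end{center}

The two appendices below prove Propositions~\ref{prop:code} and~\ref{prop:states}, and thereby complete the proof of Theorem~\ref{thm:main}.

\section{Proof of Proposition~\ref{prop:code}}\label{app:code}

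\begin{proof}
We use induction on $n$. For $n=0$ we have $k=0$, and both sides equal one.

Let $n\ge1$. In the notation of \eqref{eq:pauli}, the map $g\mapsto(a_1,b_1)$ is a homomorphism from $G$ to $\mathbb{Z}_3^2$. Its image has order $3^j$ with $j\in\{0,1,2\}$. Its kernel is $\id\ox H$, where $H$ is a stabilizer group of order $3^{k-j}$ on the other $n-1$ qutrits. For a qutrit vector $\ket v$, define
\begin{equation*}
M(v):=(\bra v\ox\id)\,\Pi_G\,(\ket v\ox\id)\ge0 .
\end{equation*}
Only the elements of the kernel survive the trace over the first qutrit. Every orthonormal qutrit basis $\{\ket{e_i}\}$ therefore satisfies
\begin{equation}\label{eq:partial}
\sum_i M(e_i)=\tr_1\Pi_G=3^{1-k}\sum_{h\in H}h=3^{1-j}\,\Pi_H .
\end{equation}
We claim that $M(\psi)\le c^j\,\Pi_H$.
\begin{itemize}
\item If $j=0$, then $\Pi_G=\id\ox\Pi_H$, and so $M(\psi)=\Pi_H$.
\item If $j=1$, then up to phases the first factors of the elements of $G$ are powers of one non-scalar Pauli operator. Take its eigenbasis $\{\ket{e_i}\}$ from \eqref{eq:twelve}. The projector $\Pi_G$ is block diagonal in this basis, and so \eqref{eq:partial} gives $M(\psi)=\sum_i|\braket{e_i}{\psi}|^2M(e_i)\le c\,\Pi_H$.
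\item If $j=2$, take a basis that contains $\ket\psi$. Then \eqref{eq:partial} gives $M(\psi)\le\frac13\Pi_H\le c^2\,\Pi_H$.
\end{itemize}
The claim and the induction hypothesis for $H$ now yield
\begin{equation*}
\tr[\psi^{\ox n}\Pi_G]=\tr[\psi^{\ox(n-1)}M(\psi)]\le c^j\tr[\psi^{\ox(n-1)}\Pi_H]\le c^j c^{k-j}=c^k .
\end{equation*}
\end{proof}

\section{Proof of Proposition~\ref{prop:states}}\label{app:states}

\begin{proof}
\textbf{Overlaps.} The squared overlap with a computational basis vector is at most $1/2$ for $\SSS$ and at most $2/3$ for $\NN$. Any two cube roots of unity are at distance at most $\sqrt3$, so the other nine vectors $\ket e$ in \eqref{eq:twelve} satisfy
\begin{equation*}
|\braket{\SSS}{e}|^2=\frac{|a-b|^2}{6}\le\frac12,\qquad
|\braket{\NN}{e}|^2=\frac{|(a-1)+(a-b)|^2}{18}\le\frac23 .
\end{equation*}
Since $1/2<1/\sqrt3<2/3$, Proposition~\ref{prop:code} applies to both states with $c=c_\psi$. Taking $k=n$ proves \eqref{eq:overlap} for pure stabilizer states, and linearity extends it to $\STAB$.

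\medskip
\textbf{Decompositions.} Let $\ket{u_\pm}:=(\ket0+\omega^{\pm1}\ket1+\ket2)/\sqrt3$ and $\ket{\Phi_\pm}:=\sum_{j\in\mathbb{Z}_3}\ket{j,\pm j}/\sqrt3$. The former belong to \eqref{eq:twelve}, and the latter are the stabilizer states fixed by $X\ox X^{\pm1}$ and $Z\ox Z^{\mp1}$. Comparing coordinates, we see that
\begin{equation*}
\sqrt6\,\ket\NN=\ket1+\frac{\omega^{-1}-1}{\sqrt3}\ket{u_+}+\frac{\omega-1}{\sqrt3}\ket{u_-},\qquad
\frac{2}{\sqrt3}\,\ket\SSS^{\ox2}=\ket{\Phi_+}-\ket{\Phi_-}.
\end{equation*}
All coefficients on the right-hand sides have modulus one. If $\ket w=\sum_{i=1}^s\ket{v_i}$, then $\proj w\le s\sum_i\proj{v_i}$ by the Cauchy--Schwarz inequality. Therefore
\begin{equation*}
\NN\le\frac32\cdot\frac{\proj1+u_++u_-}{3},\qquad
\SSS^{\ox2}\le3\cdot\frac{\Phi_++\Phi_-}{2},\qquad
\SSS\le3\cdot\frac{\id}{3},
\end{equation*}
where the third inequality is trivial. In each case the last factor is a state in $\STAB$. Taking tensor products, we bound $\NN^{\ox n}$ by $(3/2)^n$ times a stabilizer state and $\SSS^{\ox n}$ by $3^{\lceil n/2\rceil}$ times a stabilizer state. This proves \eqref{eq:dominate}.

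\medskip
\textbf{Relative entropies.} Let $\phi$ be a pure state in the support of a state $\sigma$, so that $D(\phi\|\sigma)=-\bra\phi\log_2\sigma\ket\phi$. Jensen's inequality in the eigenbasis of $\sigma$ gives the familiar bounds by the min- and max-relative entropies \cite{Datta09},
\begin{equation*}
-\log_2\bra\phi\sigma\ket\phi\le D(\phi\|\sigma)\le\log_2\bra\phi\sigma^{-1}\ket\phi ,
\end{equation*}
with the inverse taken on the support. Moreover, $\phi\le\lambda\sigma$ implies that $\phi$ lies in the support of $\sigma$ and that $\bra\phi\sigma^{-1}\ket\phi=\|\sigma^{-1/2}\phi\,\sigma^{-1/2}\|_\infty\le\lambda$. Take $\phi=\psi^{\ox n}$, and use \eqref{eq:overlap} in the lower bound and \eqref{eq:dominate} in the upper bound. We obtain
\begin{equation*}
n\log_2(1/c_\psi)\le R_\cM(\psi^{\ox n})\le n\log_2(1/c_\psi)+\log_2\sqrt3 .
\end{equation*}
Dividing by $n$ and letting $n\to\infty$ gives $R_\cM^\infty(\psi)=\log_2(1/c_\psi)$.
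\end{proof}

\end{document}
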